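# A sharp threshold for lossless contrastive learning of latent diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal contrastive learning compresses each observation of a time series into a short vector. Nothing in the objective requires this vector to retain the state of the underlying system. We ask when it does, for a latent Langevin diffusion in $\mathbb R^d$ observed through an unknown nonlinear map. The potential is an arbitrary strongly convex function with condition number $\kappa$, so the latent coordinates may be dependent and non-Gaussian.

For the least-squares contrastive loss, the answer changes at $\kappa=2$. If $\kappa<2$, then in every dimension and at every lag, every optimal encoder with $d$ outputs is a global diffeomorphism of the latent state. Nearly optimal encoders nearly determine the state, with an error factor that grows sublinearly in $d$. If $\kappa>2$ and $d\ge5$, no number of outputs suffices: for every $N$ there is a potential for which all optimal encoders with $N$ outputs merge two distant states.

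## 1 Introduction

A common way to learn from an unlabeled time series is to train an encoder whose outputs are similar on nearby frames and dissimilar on unrelated ones. The output is then treated as the state of the system. This is justified only if the encoder keeps different states apart, and there is no reconstruction loss to enforce that.

Liu, Ravikumar and Risteski (2021) analyzed contrastive learning on a Langevin diffusion with a smooth, strongly convex potential. They showed that a classifier on pairs of states estimates the transition kernel, at lags where the Euler scheme need not be accurate. Their process is fully observed, and their general error bound is exponential in the dimension. They asked about other losses, better dependence on dimension, and latent-variable diffusions.

We take their diffusion as the latent process and ask whether contrastive learning recovers its state. For the loss we use, an optimal encoder with $N$ outputs computes the first $N$ nonconstant eigenfunctions of the generator. The question is therefore how many eigenfunctions are needed to separate points. Let $N^*(d,\kappa)$ be the least number that works for all potentials with condition number at most $\kappa$. We prove

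$$
N^*(d,\kappa)=d\quad(\kappa<2,\ d\ge1),\qquad\qquad N^*(d,\kappa)=\infty\quad(\kappa>2,\ d\ge5).
$$

Below the threshold, the encoder finds global coordinates in which the conditional mean of the nonlinear process evolves linearly. We also prove a quantitative version for learning from one trajectory. Above the threshold, a fixed width can fail even though the process mixes exponentially fast and the observations determine the state exactly.

## 2 Related Work

Our loss is the spectral contrastive loss of HaoChen et al. (2021), who described its minimizers by eigenfunctions. Slow feature analysis (Wiskott and Sejnowski, 2002) has the same optimal subspaces, so our population results also apply to it.

The closest works are Sprekeler, Zito and Wiskott (2014) and Klindt, LeCun and Balestriero (2026). The former analyze slow features of independent sources. The latter prove linear identifiability for Gaussian latents. They also observe that, with unequal rates, the fastest coordinate must be less than twice as fast as the slowest. The number 2 thus appears in their work. Our results differ in two ways.

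First, both papers assume independent coordinates. Eigenfunctions are then products, and injectivity reduces to monotonicity of a first Sturm–Liouville eigenfunction. No such reduction exists for a general potential.

Second, with independent coordinates a width depending only on $d$ and $\kappa$ always restores injectivity. We show that this is false for interacting coordinates as soon as $\kappa>2$.

Other identifiability results use independent sources (Hyvärinen and Morioka, 2017), a prescribed form of the transition law (Zimmermann et al., 2021), or several environments (Wang et al., 2026). They identify the latents up to a smaller class of transformations than we do, under different assumptions.

In geometry, a bounded number of eigenfunctions embeds any closed manifold with given bounds on dimension, Ricci curvature, injectivity radius and volume (Bates, 2014; Portegies, 2016). Theorem 3 shows that two-sided bounds on $\nabla^2f$ give no such guarantee for the measure $e^{-f}$ on $\mathbb R^d$. For log-concave measures, Milman (2018) compares all eigenvalues with Gaussian ones. Barthe and Klartag (2019, Lemma 14), following an earlier argument of Klartag, show that a first eigenfunction has nonzero *average* gradient. We obtain a pointwise bound on the whole span of the first $d$ eigenfunctions.

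Several ideas in our proofs have precedents. Applying the Poincaré inequality to partial derivatives is the device in the argument just cited. Invariant quadratic cones are standard in hyperbolic dynamics. Our counterexample passes a signal through successively higher modes, as counterexamples to unique continuation do (Miller, 1974). It also uses one coordinate as a clock, as does the hot spots construction of de Dios Pont (2024).

## 3 Main Results

We first specify the data and the task, then describe the population optimum and state the guarantees.

### 3.1 Setup

The latent state is the stationary solution of

$$
dx_t=-\nabla f(x_t)\,dt+\sqrt2\,dW_t,\qquad x_t\sim\pi\propto e^{-f}.
$$

**Assumption 1 (Potential).** $f$ lies in the class $\mathcal F_{d,\kappa}$ of smooth functions on $\mathbb R^d$ with $I\preceq\nabla^2f\preceq\kappa I$ and $\nabla f(0)=0$.

A $\rho$-strongly convex, $L_0$-smooth potential takes this form, with $\kappa=L_0/\rho$, after a translation and a rescaling of space and time.

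**Assumption 2 (Observations).** At the sampling times we see $o_t=\Gamma(x_t,\xi_t)$, where the $\xi_t$ are i.i.d. and independent of the diffusion. There is a measurable map $\iota$ with $\iota(o_t)=x_t$ almost surely.

The learner knows none of $f,\Gamma,\iota$. Noiseless injective observations are a special case.

Write $L=\Delta-\langle\nabla f,\nabla\rangle$ and $P_t=e^{tL}$. The operator $-L$ on $L^2(\pi)$ has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ and smooth orthonormal eigenfunctions $\phi_0=1,\phi_1,\phi_2,\dots$. Put $r(x)=|x|+\sqrt d$.

#### 3.1.1 Contrastive learning task

Fix any lag $\eta>0$. A positive pair is $(o,o^+)=(o_0,o_\eta)$, and a negative $o^-$ is an independent copy of $o$. A square-integrable encoder $u$ with values in $\mathbb R^N$ has score and risk

$$
h_u(o,o')=1+\langle u(o),u(o')\rangle,\qquad 
\mathcal R(u)=\mathbb E\big[-2h_u(o,o^+)+h_u(o,o^-)^2\big].
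$$

Let $\mathcal R_*$ be the minimum risk at width $N$.

### 3.2 The optimum with infinite data

The following lemma is the usual spectral description of this loss, with an error bound. Set $\mu_n=e^{-\eta\lambda_n}$ and $\Phi_N=(\phi_1,\dots,\phi_N)$.

**Lemma 1 (Population optimum).** *The minimizers are exactly the encoders satisfying, almost surely,*

$$
u(o)=U(x),\qquad U=O\,\mathrm{diag}(\sqrt{\mu_1},\dots,\sqrt{\mu_N})\,\Phi_N,
$$

*for an orthogonal matrix $O$ and some choice of ordered orthonormal eigenbasis. For every encoder,*

$$
\mathcal R(u)-\mathcal R_*\ \ge\ (\mu_N^2-\mu_{N+1}^2)\min_{\mathsf A\in\mathbb R^{N\times N}}\mathbb E|\mathsf Au(o)-\Phi_N(x)|^2. \tag{1}
$$

*Proof.* Regard $\phi_n$ as the function $\phi_n\circ\iota$ of $o$. Define the operators $\mathsf K=\sum_i u_i\otimes u_i$ and $\mathsf Q=\sum_{n\ge1}\mu_n\phi_n\otimes\phi_n$, and let $\Pi$ project onto the span of the $u_i$. The observations are conditionally independent given the states, so

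$$
\mathcal R(u)+1=\|\mathsf K\|_{HS}^2-2\operatorname{tr}(\mathsf K\mathsf Q)=\|\mathsf K-\Pi\mathsf Q\Pi\|_{HS}^2-\|\Pi\mathsf Q\Pi\|_{HS}^2.
$$

For $n\ge1$ let $p_n=\|\Pi\phi_n\|^2\in[0,1]$. Then $\sum p_n\le N$ and $\|\Pi\mathsf Q\Pi\|_{HS}^2\le\sum\mu_n^2p_n$. Moreover,

$$
\sum_{n\le N}\mu_n^2-\sum_n\mu_n^2p_n
=\sum_{n\le N}(\mu_n^2-\mu_N^2)(1-p_n)+\mu_N^2\Big(N-\sum_np_n\Big)+\sum_{n>N}(\mu_N^2-\mu_n^2)p_n.
$$

All three terms are nonnegative. They vanish exactly when $\Pi$ projects onto the first $N$ nonconstant elements of an ordered eigenbasis. Together with $\mathsf K=\Pi\mathsf Q\Pi$, this characterizes the minimizers. The last two terms sum to at least $(\mu_N^2-\mu_{N+1}^2)\sum_{n\le N}(1-p_n)$, which gives (1). ∎

Call a minimizer **lossless** if the smooth map $U$ is injective. Then $N^*(d,\kappa)$ is the least $N$ such that every minimizer is lossless for every $f\in\mathcal F_{d,\kappa}$. Invariance of domain gives $N^*\ge d$.

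### 3.3 Statement of main results

**Below the threshold.** The smallest possible width suffices.

**Theorem 1.** *Let $\kappa<2$, $f\in\mathcal F_{d,\kappa}$ and $c_\kappa=\sqrt{2-\kappa}/128$. Then $\Phi_d$ is a diffeomorphism of $\mathbb R^d$ onto $\mathbb R^d$, and for all $x,x'$,*

$$
\sigma_{\min}(D\Phi_d(x))\ge \frac{c_\kappa}{r(x)^{\kappa-1}},\qquad 
|\Phi_d(x)-\Phi_d(x')|\ge\frac{c_\kappa|x-x'|}{(\sqrt d+2|x|+|x'|)^{\kappa-1}}. \tag{2}
$$

*In particular, at every lag, every minimizer with $d$ outputs is lossless.*

The representation $u(o_t)$ is thus the latent Markov process in new coordinates. Its conditional mean at any horizon $s$ is the linear map $O\,\mathrm{diag}(e^{-s\lambda_n})\,O^\top$ applied to its current value.

**Approximate minimizers and sample complexity.** From one trajectory take the $m$ triples $(o_{t_i},o_{t_i+\eta},o_{t_i+\eta+\tau})$, where $t_i=(i-1)(\eta+2\tau)$. Let $\hat u$ minimize the empirical risk over a class $\mathcal H$ of encoders with $|u|^2\le B$, where $B\ge1$. Let $\mathfrak R_m$ bound the Rademacher complexity $\mathbb E\sup_{u\in\mathcal H}|\frac1m\sum_i\pm h_u(o_i,o_i')|$, both for i.i.d. positive pairs and for i.i.d. negative pairs.

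**Theorem 2.** *Let $\kappa<2$, $N=d$ and $\Delta_\eta=e^{-2\kappa\eta}-e^{-4\eta}$. The following hold with an absolute constant $C$.*

*(a) If $\mathcal R(u)\le\mathcal R_*+\epsilon\Delta_\eta$ with $0<\epsilon\le1$, there is a measurable decoder $\mathrm{Dec}$ such that*

$$
\mathbb E|\mathrm{Dec}(u(o))-x|^2\le\frac{C}{2-\kappa}\,\big(d+\log(1/\epsilon)\big)^{\kappa-1}\,\epsilon.
$$

*(b) If $0<\delta<1/2$ and $\tau\ge\log(5m\sqrt d/\delta)$, then with probability at least $1-2\delta$,*

$$
\mathcal R(\hat u)\le\inf_{\mathcal H}\mathcal R+C\Big(B\,\mathfrak R_m+B^2\sqrt{\log(2/\delta)/m}\Big).
$$

Suppose, as Liu et al. do, that $\mathfrak R_m=O(K_{\mathcal H}\sqrt{\log m/m})$. Suppose also that $\mathcal H$ contains an encoder with excess risk at most $\epsilon\Delta_\eta/2$. For $\eta\le1$, a trajectory of length $\tilde O\big((B^2K_{\mathcal H}^2+B^4)/(\epsilon\Delta_\eta)^2\big)$ then suffices for (a). The decoder depends on $f$: part (a) bounds the information lost by the encoder.

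**Above the threshold.** No width works for the whole class.

**Theorem 3.** *Let $\kappa>2$, $d\ge5$, $N\ge1$ and $r_0>0$. There are $f\in\mathcal F_{d,\kappa}$, with bounded derivatives of every order at least two, and points $x,x'$ with $|x-x'|=r_0$, such that every eigenfunction with eigenvalue at most $\lambda_N$ takes the same value at $x$ and $x'$. Consequently, at every lag, every minimizer with $N$ outputs has $U(x)=U(x')$.*

These potentials are finely tuned, and the merged states lie far in the tails. An elementary proposition describes what can still be recovered on average.

**Proposition 1.** *Let $k\ge1$ be an integer. If $N\ge\binom{d+k}{k}-1$, then for every $f\in\mathcal F_{d,\kappa}$ and every minimizer, each linear function of $x$ has an affine predictor from $u(o)$ whose mean squared error is at most $(\kappa/(k+1))^3$ times its variance. If $k<\kappa$ and $N\le\binom{d-1+k}{k}-1$, there is $f\in\mathcal F_{d,\kappa}$ for which every minimizer is independent of the last coordinate.*

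The strict inequality in Theorem 1 is necessary for every $d\ge2$. For the Gaussian with Hessian $\mathrm{diag}(1,\dots,1,2)$, one minimizer spans $x_1,\dots,x_{d-1},x_1^2-1$ and loses $x_d$.

## 4 Gradient Machinery for Slow Eigenfunctions

We use the following known results.

**Lemma 2.** *Let $f\in\mathcal F_{d,\kappa}$.*

1. *(Bakry, Gentil and Ledoux, 2014, Chapters 4–5.) The measures $\pi$ and $P_t(x,\cdot)$ satisfy $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. If $F$ is 1-Lipschitz, then $\pi(F>\mathbb E_\pi F+s)\le e^{-s^2/2}$ for $s\ge0$.*
2. *(Wang's Harnack inequality; ibid., Section 5.6.) $(P_tF(x))^2\le P_t(F^2)(x')\exp\big(|x-x'|^2/(e^{2t}-1)\big)$.*
3. *(Milman, 2018, Theorems 1.1–1.2.) If $\lambda_n^\circ$ are the eigenvalues for the standard Gaussian on $\mathbb R^d$, then $\lambda_n^\circ\le\lambda_n\le\kappa\lambda_n^\circ$. In particular, $1\le\lambda_1\le\lambda_d\le\kappa$ and $\lambda_{d+1}\ge2$.*

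Integration by parts and $\langle x,\nabla f\rangle\ge|x|^2$ give $\mathbb E_\pi|x|^2\le d$ and $\mathbb E_\pi|x|^4\le3d^2$. From any fixed starting point, each moment of $x_t$ is bounded in $t$, by synchronous coupling with a stationary copy.

**Lemma 3 (Mixing and growth).** *We have*

$$
\mathrm{TV}(P_t(x,\cdot),\pi)\le r(x)/\sqrt{e^{2t}-1}. \tag{3}
$$

*A normalized eigenfunction with eigenvalue at most $\lambda$ satisfies*

$$
|\phi|+|\nabla\phi|+|\nabla^2\phi|\le C(d,\kappa,\lambda)(1+|x|)^{\lambda+2}. \tag{4}
$$

*Proof.* By duality and Jensen's inequality, Lemma 2(2) gives $\mathrm{KL}(P_t(x,\cdot)\|P_t(x',\cdot))\le|x-x'|^2/(e^{2t}-1)$. Apply Pinsker's inequality and average over $x'\sim\pi$ to get (3).

Next take $F=\phi$ in Lemma 2(2), divide by the exponential, and average over $x'\sim\pi$. Jensen's inequality gives $\phi(x)^2\le \exp\big(2\lambda t+r(x)^2/(e^{2t}-1)\big)$. With $e^{2t}=2r(x)^2$, this is at most $e(2r(x)^2)^\lambda$. Interior Schauder estimates on the ball of radius $1/(1+|x|)$ about $x$ give (4), since the rescaled coefficients are bounded in Lipschitz norm. ∎

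### 4.1 Proving the cone inequality

We follow the gradient of a slow function along the diffusion and show that its squared mean dominates its variance. The proof uses the Poincaré inequality for the law of $x_t$, which allows the process to start at a point.

**Lemma 4 (Cone inequality).** *Let $\kappa<2$, $\psi=\sum_{n=1}^dc_n\phi_n$ and $\psi_t=\sum_{n=1}^dc_ne^{\lambda_nt}\phi_n$. Start the diffusion at a point or from $\pi$, and put*

$$
V_t=\nabla\psi_t(x_t),\qquad \bar V_t=\mathbb EV_t,\qquad v(t)=\mathbb E|V_t-\bar V_t|^2,\qquad \mathcal C(t)=|\bar V_t|^2-v(t).
$$

*Then, for all $t\ge0$,*

$$
(1-\kappa/2)\,\mathbb E|V_t|^2\ \le\ \mathcal C(t)\ \le\ e^{2\kappa t}\mathcal C(0). \tag{5}
$$

*Proof.* We have $(\partial_t+L)\psi_t=0$ and $\nabla L=L\nabla-(\nabla^2f)\nabla$. With $\mathsf H_t=\nabla^2f(x_t)$, Itô's formula gives

$$
dV_t=\mathsf H_tV_t\,dt+\sqrt2\,\nabla^2\psi_t(x_t)\,dW_t.
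$$

The stochastic integrals that arise are martingales by (4). Put $\mathcal E(t)=\mathbb E|V_t|^2$. The Poincaré inequality for the law of $x_t$, applied to each $\partial_i\psi_t$, yields

$$
\mathcal E'=2\mathbb E\langle V,\mathsf HV\rangle+2\mathbb E\|\nabla^2\psi_t\|_{HS}^2\ \ge\ 2\mathbb E\langle V,\mathsf HV\rangle+2v.
$$

In particular $\mathcal E'\ge2\mathcal E$. Also $(|\bar V|^2)'=2\mathbb E\langle\bar V,\mathsf HV\rangle$. Write $V=\bar V+\tilde V$ and use $\mathcal C=2|\bar V|^2-\mathcal E$:

$$
\mathcal C'\le2\mathbb E\langle\bar V-\tilde V,\mathsf H(\bar V+\tilde V)\rangle-2v\le2\kappa|\bar V|^2-4v. \tag{6}
$$

The cross terms cancel because $\mathsf H$ is symmetric.

Since $\kappa<2$, (6) implies $\mathcal C'\le2\kappa\mathcal C$, which gives the upper bound. It can also be written as $\mathcal C'\le4\mathcal C-(4-2\kappa)|\bar V|^2$. By (4) and $\lambda_d\le\kappa$, we have $|\mathcal C(t)|\le\mathcal E(t)=O(e^{2\kappa t})=o(e^{4t})$. Integrating back from infinity gives

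$$
\mathcal C(t)\ge(4-2\kappa)\int_t^\infty e^{-4(s-t)}|\bar V_s|^2\,ds\ge0.
$$

Hence $|\bar V_s|^2\ge\mathcal E(s)/2\ge e^{2(s-t)}\mathcal E(t)/2$ for $s\ge t$. Substituting this into the integral gives the lower bound. ∎

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 1

Take $\psi$ as in Lemma 4 with $\sum c_n^2=1$. Fix $x$, and choose $t$ with $e^{2t}=101\,r(x)^2$. By (3), $\mathrm{TV}(P_t(x,\cdot),\pi)\le1/10$.

Let $q=\mathbb E_\pi\nabla\psi_t$. Apply Lemma 4 at time zero, from stationarity, with $\psi_t$ in place of $\psi$. It gives $\mathbb E_\pi|\nabla\psi_t-q|^2\le|q|^2$, and therefore

$$
|q|^2\ge\tfrac12\mathbb E_\pi|\nabla\psi_t|^2=\tfrac12\sum_n\lambda_nc_n^2e^{2\lambda_nt}\ge\tfrac12e^{2t}.
$$

Cantelli's inequality for $\langle\nabla\psi_t,q/|q|\rangle$ shows that the set $\{|\nabla\psi_t|\ge|q|/2\}$ has $\pi$-measure at least $1/5$. Its measure under $P_t(x,\cdot)$ is then at least $1/10$. For the diffusion started at $x$, we obtain $\mathbb E|V_t|^2\ge e^{2t}/80$.

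For this starting point $\mathcal C(0)=|\nabla\psi(x)|^2$. So (5) gives

$$
|\nabla\psi(x)|^2\ge\frac{2-\kappa}{160}\big(101\,r(x)^2\big)^{1-\kappa}\ge c_\kappa^2\,r(x)^{2-2\kappa}.
$$

This proves the first inequality in (2).

The Hadamard–Lévy theorem (see Plastock, 1974) states that a $C^1$ map $F:\mathbb R^d\to\mathbb R^d$ is a diffeomorphism onto $\mathbb R^d$ if $\|DF(x)^{-1}\|\le\omega(|x|)$ for a continuous nondecreasing $\omega$ with $\int^\infty ds/\omega(s)=\infty$. It applies because $\kappa-1\le1$.

Finally, pull back by $\Phi_d$ the segment from $\Phi_d(x)$ to $\Phi_d(x')$, parametrized by $[0,1]$. The resulting curve must reach distance $|x-x'|$ from $x$. Until it does, its speed is at most $c_\kappa^{-1}(\sqrt d+2|x|+|x'|)^{\kappa-1}|\Phi_d(x)-\Phi_d(x')|$. This proves the second inequality. ∎

### 5.2 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* (a) By (1) and Lemma 2(3), some matrix $\mathsf A$ satisfies $\mathbb E|\mathsf Au-\Phi_d|^2\le\epsilon$. Put $M=\sqrt d+2\sqrt{\log(d/\epsilon)}$. Let $\mathrm{Dec}(v)$ be a measurably chosen minimizer of $|\Phi_d(x')-\mathsf Av|$ over $|x'|\le M$.

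If $|x|\le M$, then $|\Phi_d(\mathrm{Dec}(u))-\Phi_d(x)|\le2|\mathsf Au-\Phi_d(x)|$. By (2), this event contributes at most $4c_\kappa^{-2}(4M)^{2\kappa-2}\epsilon$ to the mean squared error. If $|x|>M$, the error is at most $2|x|$. This event has probability at most $(\epsilon/d)^2$ by Lemma 2(1), so it contributes at most $4\sqrt3\,\epsilon$ by Cauchy–Schwarz.

(b) The sample consists of $2m$ blocks, alternately pairs and single observations, separated by time $\tau$. By (3) and the Markov property, making the blocks independent costs at most $2\sqrt d/\sqrt{e^{2\tau}-1}$ in total variation per gap. This is the blocking argument of Yu (1994), and the total cost is at most $\delta$.

For independent triples, we have $|h_u|\le2B$, and squaring is $4B$-Lipschitz on this range. Symmetrization, the contraction inequality and McDiarmid's inequality give the bound with probability $1-\delta$. ∎

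*Proof of Proposition 1.* For a unit vector $\theta$, expand $F=\langle\theta,x-\mathbb Ex\rangle=\sum c_n\phi_n$. Then

$$
\sum_n\lambda_n^3c_n^2=\mathbb E|\nabla LF|^2=\mathbb E|\nabla^2f\,\theta|^2\le\kappa^2.
$$

Lemma 2(3) gives $\lambda_{N+1}\ge k+1$, so $\sum_{n>N}c_n^2\le\kappa^2/(k+1)^3$. Also $\mathbb E[F\partial_\theta f]=1$ and $\mathbb E(\partial_\theta f)^2=\mathbb E\partial_\theta^2f\le\kappa$, so $\operatorname{Var}F\ge1/\kappa$. This proves the first claim.

For the second, take the Gaussian with Hessian $\mathrm{diag}(1,\dots,1,\kappa)$. Then $\lambda_N\le k<\kappa$, while every eigenfunction involving $x_d$ has eigenvalue at least $\kappa$. ∎

### 5.3 Proof of Theorem 3

For a Gaussian, the first eigenfunctions are polynomials, so a derivative of high order annihilates all of them. We first make this property stable under perturbation. We then lower the order one step at a time, by changing the potential on increasingly distant shells. At order one, the property yields two merged points.

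It suffices to treat $d=5$. For larger $d$, add independent standard Gaussian coordinates and give the two points equal values in them. The eigenfunctions are then sums of products, and $\lambda_N$ does not increase.

Write $x=(s,y,z)\in\mathbb R\times\mathbb C\times\mathbb C$ and $e_1=(1,0,0)$. Choose $a>1$ and $b$ with $2a<b<\kappa$, and set

$$
f_A(x)=\tfrac12\langle x,Ax\rangle=\tfrac12\big(as^2+b|y|^2+a|z|^2\big).
$$

Let $A'$ be $A$ with the rates of $y$ and $z$ exchanged. Let $L_A$ and $\gamma$ be the generator and stationary density for $f_A$. The notation $O(R^{-\infty})$ means $O(R^{-j})$ for every $j$.

**A continuous basis.** Choose $\Lambda_0$ outside the spectrum of $-L_A$, with $n\ge N$ eigenvalues in $(0,\Lambda_0)$. Let $H=(H_1,\dots,H_n)$ be the corresponding products of monic Hermite polynomials in the five real coordinates.

For $f\in\mathcal F_{5,\kappa}$ with $\lambda_n<\Lambda_0<\lambda_{n+1}$, let $\Phi=\Phi^f$ be the coordinatewise $L^2(\pi)$-projection of $H$ onto $\mathrm{span}(\phi_1,\dots,\phi_n)$. Let $\mathcal U$ be the set of such $f$ for which $\Phi$ is a basis of that span. For $f\in\mathcal U$ we have $L\Phi=-\Lambda\Phi$, with a real matrix $\Lambda=\Lambda^f$. Convergence of potentials will mean locally uniform convergence of their gradients.

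**Lemma 5.** *The set $\mathcal U$ is open in $\mathcal F_{5,\kappa}$ and contains $f_A$. On $\mathcal U$, the matrix $\Lambda^f$ and the function $\Phi^f\in C^1_{\rm loc}$ depend continuously on $f$. Moreover, $|\Phi^f|+|D\Phi^f|\le C(1+|x|)^C$ uniformly in $f$.*

The proof is in Appendix A.1.

**Derivatives at infinity.** For a multi-index $\alpha$, define the Wirtinger derivative and its weight by

$$
\partial^\alpha=\partial_s^{\alpha_0}\partial_y^{\alpha_1}\partial_{\bar y}^{\alpha_2}\partial_z^{\alpha_3}\partial_{\bar z}^{\alpha_4},\qquad w(\alpha)=a\alpha_0+b(\alpha_1+\alpha_2)+a(\alpha_3+\alpha_4).
$$

For $S>0$, put

$$
\Psi=(L_A+\Lambda)\Phi=D\Phi\,(\nabla f-Ax),\qquad J_\alpha(S)=S^{(w(\alpha)-\Lambda)/a}\,\partial^\alpha(\Phi*\gamma)(Se_1).
$$

Gaussian integration by parts gives $(L_A\Phi)*\gamma=-\langle Ax,\nabla\rangle(\Phi*\gamma)$. Applying $\partial^\alpha$ and restricting to the axis, we get

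$$
J_\alpha'(S)=-\frac1{aS}\,S^{(w(\alpha)-\Lambda)/a}\,\partial^\alpha(\Psi*\gamma)(Se_1). \tag{7}
$$

If $\nabla f=Ax$ outside a ball, then $\Psi$ has compact support, so the limit

$$
c_\alpha(f)=\lim_{S\to\infty}J_\alpha(S)\in\mathbb C^n
$$

exists. By (7) and Lemma 5, it is continuous in $f$ when the ball is fixed. Write $c_k$ for $c_\alpha$ when $\partial^\alpha=\partial_z^k$.

**Lemma 6.** *Let $f_j\to f$ in $\mathcal U$ and $S_j\to\infty$. Suppose that $\nabla f_j=Ax$ for $R_0\le|x|\le2S_j$, with $R_0$ fixed. Then for every $\alpha$, uniformly over $|\xi|\le\sqrt{S_j}$,*

$$
S_j^{(w(\alpha)-\Lambda^{f_j})/a}\,\partial^\alpha\Phi^{f_j}(S_je_1+\xi)\longrightarrow c_\alpha(f).
$$

The proof is in Appendix A.2. The stable form of the equation $c_k=0$ is as follows.

**Definition.** A *$k$-family* is a continuous map $\theta\mapsto f_\theta\in\mathcal U$ on a closed ball $\mathbb B\subset\mathbb C^n$ centered at zero, such that $\nabla f_\theta=Ax$ outside a common ball and, for the Hermitian inner product,

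$$
\operatorname{Re}\langle c_k(f_\theta),\theta\rangle>0\qquad\text{for all }\theta\in\partial\mathbb B. \tag{8}
$$

Since $\mathbb B$ is compact and Lemma 6 allows $f_j$ to vary, our uses of that lemma are uniform in $\theta$.

**Lemma 7 (High order).** *A $K$-family exists for every integer $K>\Lambda_0/a$.*

*Proof.* For $\partial^\alpha=\partial_z^K$, the weight $aK$ exceeds all eigenvalues of $\Lambda$. Thus $J_\alpha(S)\to0$ as $S\to0$, and $c_K(f)$ is the integral of (7) over $(0,\infty)$.

For real $g\in C_c^\infty(\mathbb R^5\setminus\{0\})$, let $\mathcal M(g)$ be this integral with $\Lambda=\Lambda^{f_A}$ and $\Psi=DH\,\nabla g$. Appendix A.3 shows that $\mathcal M$ is onto $\mathbb C^n$. Choose a real-linear map $\theta\mapsto g_\theta$ with $\mathcal M(g_\theta)=\theta$.

For small $\theta$, the potential $f_\theta=f_A+g_\theta$ lies in $\mathcal U$. By Lemma 5, its $\Psi$ equals $DH\,\nabla g_\theta+o(|\theta|)$ uniformly, with fixed compact support. Dominated convergence gives $c_K(f_\theta)=\theta+o(|\theta|)$. Hence (8) holds on a small ball. ∎

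**Lemma 8 (Lowering the order).** *Let $k\ge1$. If a $(k+1)$-family exists, then a $k$-family exists.*

*Proof.* **Step 1: the new shell.** Choose $M\ge3$ and a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[M,\infty)$. By taking $M$ large, we make $\sup_\sigma(|\sigma\zeta'(\sigma)|+|\sigma^2\zeta''(\sigma)|)$ as small as needed. Choose a nonzero $\chi\ge0$ in $C_c^\infty((1,2))$ and a smooth compactly supported $\omega$ equal to $1$ near zero. Define

$$
G(y,z)=\operatorname{Re}(y^k\bar z^{k+1})\,\omega\big((|y|^2+|z|^2)/\ell\big),
$$

$$
F_R(x)=\tfrac12\zeta(|x|/R)\,\langle x,(A'-A)x\rangle+\varepsilon\chi(s/R)\,G(y,z),\qquad f_\theta^R=f_\theta+F_R.
$$

The choices are made in this order: $\zeta$, then $\ell$ large, then $\varepsilon$ small, then $R$ large.

The perturbation vanishes on $|x|\le R$. Elsewhere, $\nabla^2f_\theta^R$ is as close as we wish to $(1-\zeta)A+\zeta A'$, uniformly for large $R$. This matrix has its spectrum in $[a,b]\subset(1,\kappa)$. Hence $f_\theta^R\in\mathcal U$ for large $R$ and all $\theta$. Also, $\nabla f_\theta^R=A'x$ for $|x|\ge MR$.

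Let $c'(\theta)$ be the coefficient at infinity of $f_\theta^R$ for the derivative $\partial_y^k$, defined with $A'$ in place of $A$. We will show that

$$
c'(\theta)=\nu_R\big(c_{k+1}(f_\theta)+o(1)\big)\qquad(R\to\infty), \tag{9}
$$

uniformly in $\theta$, with scalars $\nu_R\ne0$ that do not depend on $\theta$. In the next two steps, $\Phi$ and $\Lambda$ belong to $f_\theta^R$.

**Step 2: crossing the shell.** Put $S_0=2MR$, $S_1=R/2$ and $T=a^{-1}\log(4M)$, so that $S_0e^{-aT}=S_1$. Let $X_t$ be the diffusion for $f_\theta^R$ with $X_0\sim\mathcal N(S_0e_1,A'^{-1})$. Write $Y_0$ for the $y$-coordinate of $X_0$.

Use (7) with $A'$ in place of $A$. Its source term is polynomially bounded and supported in $|x|\le S_0/2$, so the integral from $S_0$ to infinity is $O(R^{-\infty})$. Gaussian integration by parts, followed by $\Phi(X_0)=e^{\Lambda T}\mathbb E[\Phi(X_T)\mid X_0]$, gives

$$
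\begin{aligned}
c'(\theta)&=(aS_0/2)^k\,S_0^{-\Lambda/a}\,\mathbb E[\bar Y_0^k\Phi(X_0)]+O(R^{-\infty})\\
&=(aS_0/2)^k\,S_1^{-\Lambda/a}\,\mathbb E[\bar Y_0^k\Phi(X_T)]+O(R^{-\infty}).
\end{aligned} \tag{10}
$$

Let $\tilde X$ be the diffusion for $f_A+F_R$, with the same initial point and noise. Set $\xi_t=\tilde X_t-S_0e^{-at}e_1$, and write $Y_t,Z_t$ for its last two coordinates. Since $\nabla F_R$ vanishes on the axis, the drift of $\xi$ is $\kappa$-Lipschitz and vanishes at zero. By Gronwall's inequality,

$$
\sup_{t\le T}|\xi_t|\le e^{\kappa T}\Big(|\xi_0|+\sqrt2\sup_{t\le T}|W_t|\Big). \tag{11}
$$

Outside an event of probability $O(e^{-cR})$, this supremum is at most $\sqrt{S_1}$. In that case $\tilde X$ avoids the ball where $\nabla f_\theta\ne Ax$, so $X=\tilde X$ on $[0,T]$. The exceptional event contributes $O(R^{-\infty})$ to (10) and to the moments below, by Cauchy–Schwarz and polynomial growth.

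Expand $\Phi$ to order $k+1$ at $S_1e_1$. Lemma 6 controls both the coefficients and the remainder, whose derivatives have weight at least $a(k+2)$. We obtain

$$
S_1^{-\Lambda/a}\mathbb E[\bar Y_0^k\Phi(X_T)]
=\sum_{|\alpha|\le k+1}S_1^{-w(\alpha)/a}\,\frac{c_\alpha(f_\theta)+o(1)}{\alpha!}\,\mathbb E[\bar Y_0^k\xi_T^\alpha]+O(S_1^{-k-2}), \tag{12}
$$

where $(s,y,z)^\alpha=s^{\alpha_0}y^{\alpha_1}\bar y^{\alpha_2}z^{\alpha_3}\bar z^{\alpha_4}$.

**Step 3: symmetry selects one term.** The potential $f_A+F_R$ and the law of $X_0$ are invariant under

$$
(s,y,z)\mapsto(s,e^{i(k+1)\vartheta}y,e^{ik\vartheta}z).
$$

The moment in (12) therefore vanishes unless $(k+1)(\alpha_1-\alpha_2)+k(\alpha_3-\alpha_4)=k(k+1)$. This means that, for some integer $l$,

$$
\alpha_1-\alpha_2=lk,\qquad \alpha_3-\alpha_4=(1-l)(k+1).
$$

If $l=0$, the only possibility with $|\alpha|\le k+1$ is $\partial_z^{k+1}$, of weight $a(k+1)$. If $l\ne0$, then

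$$
w(\alpha)\ge bk>2ak\ge a(k+1).
$$

This is where $\kappa>2$ is used. The right side of (12) is thus

$$
S_1^{-k-1}\Big(\frac{\mathfrak m_R}{(k+1)!}\,c_{k+1}(f_\theta)+o(1)\Big),\qquad \mathfrak m_R=\mathbb E[\bar Y_0^kZ_T^{k+1}].
$$

The number $\mathfrak m_R$ does not depend on $\theta$. Appendix A.4 shows that it has a nonzero limit as $R\to\infty$, provided $\ell$ is large and then $\varepsilon>0$ is small. This proves (9).

**Step 4: relabeling.** Fix $R$ large, and multiply the parameter $\theta$ by $\nu_R/|\nu_R|$. By (9), the coefficient $c'$ then satisfies (8). Finally, exchange $y$ and $z$ in the potentials and in $H$. This turns $A'$ into $A$ and $c'$ into $c_k$. Changing $H$ is harmless, because after Lemma 7 we use only that it is a fixed vector of polynomials. ∎

*Proof of Theorem 3.* Lemmas 7 and 8 give a 1-family. Put $x^\pm=(S,0,\pm r_0/2)$. Since $\Phi$ is real, $\partial_{\operatorname{Re}z}\Phi=2\operatorname{Re}\partial_z\Phi$. Lemma 6 then gives, uniformly in $\theta$,

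$$
S^{1-\Lambda^{f_\theta}/a}\big(\Phi^{f_\theta}(x^+)-\Phi^{f_\theta}(x^-)\big)\longrightarrow2r_0\operatorname{Re}c_1(f_\theta)\qquad(S\to\infty).
$$

Restrict $\theta$ to the real ball $\mathbb B\cap\mathbb R^n$. For large $S$, the left side is a continuous vector field on this ball that points outward on the boundary, by (8). By Brouwer's theorem it vanishes at some $\theta$.

For this $\theta$, all eigenfunctions with eigenvalue below $\Lambda_0$ agree at $x^+$ and $x^-$, and $\lambda_N<\Lambda_0$. The potential is smooth and quadratic outside a ball, so its derivatives of order at least two are bounded. Lemma 1 gives the claim about minimizers. ∎

## 6 Conclusion

For latent Langevin diffusions, the condition number decides whether least-squares contrastive learning is guaranteed to preserve the state. Below 2, an encoder with $d$ outputs learns global coordinates, and the guarantee is stable under excess risk. Above 2, in dimension at least five, no width gives injectivity for all potentials.

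Several questions remain. We have not determined $N^*$ at $\kappa=2$, or for $\kappa>2$ in dimensions two to four. The potential in Theorem 3 depends on $N$, and we do not know whether a single potential can defeat every width. We also do not analyze the optimization of the encoder, the cross-entropy loss, or non-reversible drifts, for which the cancellation in (6) fails.

## A Omitted proofs

### A.1 Proof of Lemma 5 (continuity)

Let $f_j\to f$ in $\mathcal F_{5,\kappa}$. The stationary densities converge pointwise and are bounded by $Ce^{-|x|^2/2}$. Using the eigenfunctions of $f$ as trial functions in the min–max principle gives $\limsup_j\lambda_i(f_j)\le\lambda_i(f)$ for every $i$.

By (4) and Arzelà–Ascoli, every subsequence has a further subsequence along which $\phi_0^{f_j},\dots,\phi_{n+1}^{f_j}$ converge in $C^1_{\rm loc}$ and their eigenvalues converge. By dominated convergence, the limits are orthonormal in $L^2(\pi_f)$ and solve the weak eigenvalue equations for $f$. Hence $\lambda_i(f_j)\to\lambda_i(f)$ for $i\le n+1$.

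If $f\in\mathcal U$, the limits with indices $1,\dots,n$ are an orthonormal basis of its spectral subspace for $(0,\Lambda_0)$. It follows that

$$
\Phi^{f_j}=\sum_{i=1}^n\langle H,\phi_i^{f_j}\rangle_{L^2(\pi_{f_j})}\,\phi_i^{f_j}\longrightarrow\Phi^f\quad\text{in }C^1_{\rm loc}.
$$

This formula, (4) and Lemma 2(3) also give the uniform polynomial bound. The Gram matrices converge, so $\mathcal U$ is open. Finally, $\Lambda=\mathbb E[D\Phi\,D\Phi^\top]\,\mathbb E[\Phi\Phi^\top]^{-1}$ is continuous. ∎

### A.2 Proof of Lemma 6 (derivatives at infinity)

Drop the index $j$, and write $w=w(\alpha)$. The semigroup of $L_A$ is $P_t^AF(x)=(F*\gamma_t)(e^{-At}x)$, where $\gamma_t$ is the density of $\mathcal N(0,A^{-1}(I-e^{-2At}))$. Duhamel's formula gives

$$
\Phi=e^{\Lambda t}P_t^A\Phi-\int_0^te^{\Lambda\sigma}P_\sigma^A\Psi\,d\sigma.
$$

Take $t=a^{-1}\log S$ and $x=Se_1+\xi$, and substitute $v=t-\sigma$:

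$$
S^{(w-\Lambda)/a}\partial^\alpha\Phi(x)=\partial^\alpha(\Phi*\gamma_t)(e^{-At}x)-\int_0^te^{(w-\Lambda)v}\,\partial^\alpha(\Psi*\gamma_{t-v})(e^{-A(t-v)}x)\,dv.
$$

Here $|e^{-A(t-v)}x-e^{av}e_1|\le e^{av}S^{-1/2}$. By Lemma 5, the first term tends to the value $J_\alpha(1)$ for the limit $f$.

For the integral we use the bound $|\partial^\alpha\gamma_\sigma(p)|\le Ce^{-c|p|^2}$, which holds uniformly whenever $\sigma\ge1$ or $|p|\ge1$. Split $\Psi$ into its parts supported in $|x|\le R_0$ and in $|x|\ge2S$.

The outer part is polynomially bounded and lies at distance at least $S/2$ from the evaluation point. It contributes $O(S^{-\infty})$.

For the inner part, the evaluation point is far from the support whenever $t-v<1$. The integrand is therefore bounded by $C\exp(Cv-ce^{2av})$ on all of $[0,t]$. These bounds also justify differentiating under the integral.

By dominated convergence and (7), the right side tends to $J_\alpha(1)+\int_1^\infty J_\alpha'(S)\,dS=c_\alpha(f)$. This holds along any sequence of admissible points $\xi$, so the convergence is uniform. ∎

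### A.3 Omitted calculation for Lemma 7 (surjectivity)

In this subsection $\lambda_i>0$ is the eigenvalue of $H_i$, and $p_i=K-\lambda_i/a>0$. Put

$$
D_p(s)=\int_0^\infty S^{p-1}e^{aSs-aS^2/2}\,dS,\qquad \Theta_i(x)=\bar z^KD_{p_i}(s).
$$

We have $(\partial_z^K\gamma)(Se_1-x)=(a\bar z/2)^K\gamma(x)e^{aSs-aS^2/2}$. With $C=(a/2)^K/a$ and a bilinear dot product, integration by parts gives

$$
\mathcal M_i(g)=-C\int(\nabla g\cdot\nabla H_i)\,\Theta_i\,\gamma\,dx=C\int g\,\big(\nabla\Theta_i\cdot\nabla H_i-\lambda_i\Theta_iH_i\big)\,\gamma\,dx.
$$

Suppose that the real-linear map $\mathcal M$ is not onto. Then there are complex numbers $t_i$, not all zero, such that $\operatorname{Re}\Xi\equiv0$, where

$$
\Xi=\sum_it_i\big(\nabla\Theta_i\cdot\nabla H_i-\lambda_i\Theta_iH_i\big).
$$

Each $H_i$ has degree at most $\lambda_i/a<K$. So $\Xi$ has only strictly negative Fourier frequencies under rotations of $z$, and $\bar\Xi$ has only strictly positive ones. It follows that $\Xi\equiv0$.

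Write $H_i=h_{j_i}(s)\,(q^{\beta_i}+\text{terms of lower degree})$. Here $h_j$ is the monic Hermite polynomial of degree $j$, and $q$ denotes the four real coordinates of $(y,z)$. Among the $\beta_i$ with $t_i\ne0$, choose $\beta$ of maximal degree. The terms of $\Xi$ of degree $K+|\beta|$ in $q$ must vanish. Dividing them by $\bar z^K$ and taking the coefficient of $q^\beta$ gives

$$
\sum_{i:\,\beta_i=\beta}t_i\big(D_{p_i}'h_{j_i}'-\lambda_iD_{p_i}h_{j_i}\big)=0.
$$

We have $D_p'=aD_{p+1}$, and $D_p(s)\sim\Gamma(p)|as|^{-p}$ as $s\to-\infty$, where $\Gamma(p)$ is Euler's gamma function. The $i$-th bracket is therefore asymptotic to a nonzero multiple of $|s|^{j_i-p_i}$. For fixed $\beta$, the exponent $j_i-p_i$ equals $2j_i$ plus a constant, and the $j_i$ are distinct. Hence all $t_i$ with $\beta_i=\beta$ vanish, a contradiction. ∎

### A.4 Omitted calculation for Lemma 8 (nonzero transfer)

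Put $\sigma_t=2Me^{-at}$, which decreases from $2M$ to $1/2$ on $[0,T]$. As $R\to\infty$, the drift of $\xi$ converges locally uniformly. In the limit, $(Y_t,Z_t)$ is the Langevin diffusion for the time-dependent potential

$$
\tfrac12a_y(t)|y|^2+\tfrac12a_z(t)|z|^2+\varepsilon\chi(\sigma_t)G(y,z),
$$

where $a_y=b+(a-b)\zeta(\sigma_t)$ and $a_z=a+(b-a)\zeta(\sigma_t)$. The drifts are uniformly Lipschitz, so the solutions converge pathwise. By (11), $\mathfrak m_R$ converges to the corresponding moment $\mathfrak m(\varepsilon)$ of the limiting process.

The drift of $Z$ is $-a_zZ-2\varepsilon\chi\,\partial_{\bar z}G$. The function $z^{k+1}$ is harmonic, and $\mathbb E[\bar Y_0^kZ_0^{k+1}]=0$. Itô's formula therefore gives

$$
\frac{\mathfrak m(\varepsilon)}{\varepsilon}=-2(k+1)\int_0^Te^{-(k+1)\int_t^Ta_z}\,\chi(\sigma_t)\,\mathbb E\big[\bar Y_0^kZ_t^k\,\partial_{\bar z}G(Y_t,Z_t)\big]\,dt.
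$$

For fixed $\ell$, the right side converges as $\varepsilon\to0$ to its value for the process with $\varepsilon=0$. In that process $Y$ and $Z$ are independent and Gaussian.

Now let $\ell\to\infty$. Then $\partial_{\bar z}G\to\frac{k+1}2y^k\bar z^k$, with a polynomial bound uniform in $\ell$. The expectation at $\varepsilon=0$ tends to

$$
\frac{k+1}2\,\mathbb E[\bar Y_0^kY_t^k]\;\mathbb E|Z_t|^{2k}=\frac{k+1}2\,e^{-k\int_0^ta_y}\,\mathbb E|Y_0|^{2k}\;\mathbb E|Z_t|^{2k}>0.
$$

The function $\chi(\sigma_t)$ is nonnegative and not identically zero on $[0,T]$. So we can fix $\ell$ with $\lim_{\varepsilon\to0}\mathfrak m(\varepsilon)/\varepsilon\ne0$. Then $\mathfrak m(\varepsilon)\ne0$ for every sufficiently small $\varepsilon>0$. ∎
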